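\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\av}[1]{\langle #1\rangle}

\title{\sc Efficient Estimation of Two-Dimensional Chirp Signals in Arbitrary Weakly Mixing Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The least squares estimators (LSEs) and approximate least squares estimators (ALSEs) of a 2-D chirp model have been studied when the errors $X$ form a short memory linear process. The benchmark asymptotic covariance is $\Var(X)\Sig^{-1}$. We show that one explicit correction of the ALSEs, which uses no knowledge of the noise, is strongly consistent and asymptotically normal with covariance $\I^{-1}\Sig^{-1}$. Here $\I$ is the Fisher information of one error given all the others. This covariance is strictly smaller than the benchmark unless the noise is Gaussian and white, and we prove that it is optimal. The errors need only be stationary and weakly mixing with finite variance, with no linear structure and no rate of mixing. In this generality the limit law holds in Lebesgue measure with respect to the non-linear parameters. For a class of errors that includes short and long memory linear processes, it holds at almost every fixed parameter. The results extend to several components and to phases with a product term.
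\end{abstract}

\noindent{\sc Key words and phrases:} chirp model; adaptive estimation; Fisher information; score matching; stationary random field.

\section{Introduction}

We consider the two-dimensional (2-D) chirp model
\begin{equation}\label{model1}
\begin{split}
y(m,n)&=A^0\cos\phi^0(m,n)+B^0\sin\phi^0(m,n)+X(m,n),\\
\phi^0(m,n)&=\alpha^0m+\beta^0m^2+\gamma^0n+\delta^0n^2,
\end{split}
\end{equation}
observed for $1\le m\le M$ and $1\le n\le N$. The vector $\theta^0=(A^0,B^0,\alpha^0,\beta^0,\gamma^0,\delta^0)^\top$ of amplitudes, frequencies and frequency rates is unknown, and so is the law of the stationary error field $X$. The model is used for textures and for interferometric and radar images.

Lahiri and Kundu \cite{LK} obtained the consistency and asymptotic normality of the LSEs. Grover, Kundu and Mitra \cite{GKM} introduced the ALSEs, which maximise a periodogram-type function. Their main theorem states that the standardised ALSEs share the limit law of the LSEs,
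\begin{equation}\label{old}
N_6\big(0,\ \Var(X(0,0))\,\Sig^{-1}\big),
\end{equation}
where $\Sig$ depends only on the amplitudes. They assume that $X$ is a linear process with absolutely summable coefficients and a finite fourth moment. Later work has added a product term $\mu^0mn$ to the phase \cite{S1} and has lowered the cost of computation \cite{GKM2,S2}. It keeps the linear error structure and takes the LSEs as the benchmark.

This leaves two questions. What is the best constant in place of $\Var(X(0,0))$, and how much structure must the errors have? Let $\I$ be the average Fisher information for location of the conditional law of $X(0,0)$ given all the other errors. We add one explicit step to the ALSEs and prove the following.
\begin{enumerate}
\item The refined ALSEs have the limit law $N_6(0,\I^{-1}\Sig^{-1})$ for every weakly mixing stationary error field with finite variance. The convergence is in measure over the non-linear parameters. Under a dependence condition much weaker than that of \cite{GKM}, it holds at almost every fixed parameter (Theorem \ref{t2}).
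\item No estimator does better on a set of parameters of positive measure, even if it knows the law of the errors (Theorem \ref{t3}).
\item $\I^{-1}<\Var(X(0,0))$ unless the errors are i.i.d.\ Gaussian (Theorem \ref{t5}). For the moving average errors simulated in \cite{GKM}, every asymptotic variance falls by the factor $2.31$.
\end{enumerate}
Two features of a chirp are responsible. It is asymptotically orthogonal to its own translates, so only the diagonal of the information matrix of the noise matters. Also, Parseval's identity in $(\alpha,\gamma)$ controls the correlation of a chirp with any array whatever. Together with integration by parts, this replaces all rates of mixing.

The closest efficiency results known to us assume a linear noise model. They include information bounds for signals in coloured noise (Ghogho and Swami \cite{GS}) and the theory of efficient and adaptive estimation with i.i.d.\ innovations (Bickel \cite{Bi}, Kreiss \cite{Kr}, Hallin et al.\ \cite{HTSC}). We borrow several ideas. The variational definition of information is Huber's \cite{Hu}. Estimating a score by integration by parts goes back to Beran \cite{Be} and Cox \cite{Co}, and is the score matching of Hyv\"arinen \cite{Hy}. Our analysis of it follows Stein's unbiased risk estimate \cite{St}. Averaging over the frequency to avoid mixing rates appears in Peligrad and Wu \cite{PW}. The differential equation for the characteristic function was used by Bolthausen \cite{Bo}, and without mixing by Comets and Jan\v{z}ura \cite{CJ}. The lower bound is a convolution argument in the manner of H\'ajek \cite{Ha}.

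Section 2 contains the assumptions and preliminary lemmas, and Section 3 defines the estimators. Sections 4 and 5 give their properties for one and for several components. Section 6 compares them with the LSEs, and Section 7 concludes. Proofs are in the appendices.

\section{Model Assumptions, Notations and Preliminary Results}

Sites are written $t=(m,n)\in\Z^2$, and $|h|=\max(|h_1|,|h_2|)$ for a lag $h\in\Z^2$. For an array $z$ put $(\tau_tz)(h)=z(t+h)$ and $\partial_h=\partial/\partial z(h)$.

\medskip\noindent\underline{\bf Assumption 1.} The field $X$ is strictly stationary with mean zero and finite variance. It is weakly mixing: for every bounded measurable $F$,
\[
H^{-2}\sum_{|h|\le H}\big|\Cov(F(X),F(\tau_hX))\big|\to0\qquad(H\to\infty).
\]
Ergodicity alone would allow the noise itself to be a sinusoid. The next condition is used only for part (b) of Theorem \ref{t2}.

\medskip\noindent\underline{\bf Assumption 1$'$.} $X(t)=\Phi(\tau_t\epsilon)$ has mean zero and finite variance, where $\epsilon$ is an i.i.d.\ array. For some $1\le r<2$ we have $\sum_h\Delta(h)^r<\infty$, where $\Delta(h)$ is the $L^2$ norm of the change in $X(0)$ when $\epsilon(h)$ is replaced by an independent copy.

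\medskip
The $\Delta(h)$ are the dependence coefficients of Wu \cite{Wu}. Stationary functions of an i.i.d.\ array are mixing, so Assumption 1$'$ implies Assumption 1. A linear process $X(t)=\sum_ha(h)\epsilon(t-h)$ with centred innovations of finite variance satisfies Assumption 1$'$ when $\sum|a(h)|^r<\infty$. The errors of \cite{GKM} have $r=1$, and $r>1$ allows long memory.

\medskip\noindent\underline{\bf Assumption 2.} $(A^0,B^0)\ne(0,0)$ and $\beta^0\notin\pi\mathbb Q$.

\medskip
We set up the notation for $p$ components. In Sections 3 and 4, $p=1$. The signal is
\[
s(t;\theta)=\sum_{k=1}^p\big\{A_k\cos(\vartheta_k^\top u(t))+B_k\sin(\vartheta_k^\top u(t))\big\},\qquad u(m,n)=(m,m^2,n,n^2)^\top,
\]
where $\vartheta_k=(\alpha_k,\beta_k,\gamma_k,\delta_k)^\top$ and $\theta$ lists the vectors $(A_k,B_k,\vartheta_k)$. In the model with a product term, $u$ has the fifth entry $mn$ and $\vartheta_k$ has the fifth entry $\mu_k$. Otherwise $\mu_k=0$. Put $\phi_k=\vartheta_k^{0\top}u$ and $\zeta_k=A_k^0-iB_k^0$. The symbol $d\vartheta^0$ denotes the uniform probability measure on the cube where every coordinate of $\vartheta^0=(\vartheta_1^0,\dots,\vartheta_p^0)$ lies in $[0,2\pi]$.

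Let $T=MN$, $L=\min\{M,N\}$ and $\bar t=(m/M,n/N)$. All limits are taken as $L\to\infty$. The diagonal matrix $\D$ consists of $p$ copies of
\[
T^{-1/2}\operatorname{diag}(1,1,M^{-1},M^{-2},N^{-1},N^{-2}),
\]
with the further entry $T^{-3/2}$ when $\mu_k$ is present. Let $g(t;\theta)=\sqrt T\,\D\nabla_\theta s(t;\theta)$ and $g(t)=g(t;\theta^0)$. The $k$-th block of $g(t)$ is
\[
g_k(t)=\re\{w_k(\bar t)e^{i\phi_k(t)}\},\qquad w_k=(1,-i,i\zeta_ku^\top)^\top .
\]
Let $\mathbf W$ be block diagonal with blocks $\frac12\re(w_kw_k^*)$, and let $\Sig=\int_{[0,1]^2}\mathbf W$. Without the product term, its blocks $\Sig_k$ are those of \cite{GKM}. They are positive definite when $\zeta_k\neq0$, because the entries of $w_k$ are then linearly independent over $\mathbb R$.

Fix integers $K=K_{MN}\to\infty$ with $K\le\log L$. Let
\[
R=\{1,\dots,M\}\times\{1,\dots,N\},\qquad R'=\{K+1,\dots,M-K\}\times\{K+1,\dots,N-K\}.
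\]
We write $\av{\cdot}_R$ for the average over $t\in R$ and $\av{\cdot}$ for the average over $t\in R'$. Inside sums and averages, $\mathbf W$ and polynomial weights $f$ are evaluated at $\bar t$. The letter $C$ denotes constants independent of $M$ and $N$. Note that $K^CL^{-\nu}\to0$ for each $\nu>0$.

Let $\mathcal C$ be the class of bounded $C^1$ functions of finitely many coordinates of an array, with bounded first derivatives. The \emph{conditional Fisher information} of $X$ is
\begin{equation}\label{info}
\I=\sup_{\psi\in\mathcal C}\big\{2\,\E\,\partial_0\psi(X)-\E\,\psi(X)^2\big\}.
\end{equation}
It is positive and may be infinite. We put $1/\infty=0$.

\begin{lemma}\label{l1}
$\I<\infty$ if and only if there is a square integrable field $\xi(t)=\xi_0(\tau_tX)$ with
\begin{equation}\label{stein}
\E[\xi(t)F(X)]=\E[\partial_tF(X)]\qquad(F\in\mathcal C,\ t\in\Z^2).
\end{equation}
In that case $\E\xi(0)=0$ and $\E\xi(0)^2=\I$.
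\end{lemma}

For a regular conditional density, $\xi(t)$ is minus the logarithmic derivative of the density of $X(t)$ given the other errors.

\begin{lemma}\label{l2}
Let $f$ be a polynomial, and let $q=\vartheta^\top u$ be a phase with coefficients $\alpha,\beta,\gamma,\delta,\mu$, which may vary with $M$ and $N$.
\begin{enumerate}
\item[(a)] Under Assumption 1, $\sup_q|\av{fXe^{iq}}_R|\to0$ a.s.
\item[(b)] If $\beta$ converges to a number outside $\pi\mathbb Q$, then $\av{fe^{iq}}_R\to0$.
\item[(c)] Suppose $|\av{e^{iq}}_R|\to1$. After subtracting from $q$ a phase with values in $2\pi\Z$ on $\Z^2$, we have $M\alpha,\ M^2\beta,\ N\gamma,\ N^2\delta,\ MN\mu\to0$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{l3}
Let $Z_{jh}$, for $j\ge0$ and $h\in\Z^2$, be stationary fields bounded by $1$. For almost every $\vartheta^0$ the following hold.
\begin{enumerate}
\item[(a)] Let $\nu>0$, and let $q$ be one of $\phi_k$, $2\phi_k$, $\phi_l\pm\phi_k$ $(l\ne k)$ plus any affine function. For every stationary field $Z$, rectangle $R''\subset R$ and polynomial $f$,
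\[
\Big\|\sum_{t\in R''}Zfe^{iq}\Big\|_{L^2}\le C\,\|Z(0)\|_{L^2}\,T^{1/2+\nu}.
\]
Here $C$ depends only on $\vartheta^0$, $\nu$, and bounds for the degree and coefficients of $f$.
\item[(b)] For $j\le K$ and $|h|\le K$,
\[
\big\|\av{Z_{jh}(t)\{g(t)g(t+h)^\top-1_{\{h=0\}}\mathbf W\}}\big\|_{L^2}\le CK^3L^{-1/4}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}[Proofs of Lemmas \ref{l1}--\ref{l3}] See Appendix A. \end{proof}

Lemma 2 of \cite{GKM} asserts the stronger bound $o(\sqrt M)$ for $\sum_{m\le M}e^{i(\alpha m+\beta m^2)}$. That bound cannot hold almost everywhere: after division by $\sqrt M$, the mean square over $(0,\pi)^2$ tends to $1$ while the fourth moment stays bounded. We use neither that lemma nor the limit law stated in \cite{GKM} for the uncorrected ALSEs.

\section{Method to Obtain the Refined ALSEs}

We need a fixed sequence $\psi_1,\psi_2,\dots$ of $C^2$ functions with two properties.
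\begin{enumerate}
\item[(i)] $\psi_j$ depends only on the sites $|h|\le j$, and each of $\|\psi_j\|_\infty$, $\sum_h\|\partial_h\psi_j\|_\infty$ and $\sum_{h,h'}\|\partial_h\partial_{h'}\psi_j\|_\infty$ is at most $1$.
\item[(ii)] For each $\psi\in\mathcal C$ there are finite linear combinations $\psi^{(l)}$ of the $\psi_j$ with $\psi^{(l)}\to\psi$ and $\partial_0\psi^{(l)}\to\partial_0\psi$ boundedly and pointwise.
\end{enumerate}
For example, take $\cos(\omega\cdot z)$ and $\sin(\omega\cdot z)$, divided by $(1+\|\omega\|_1)^2$, where $\omega$ runs through the finitely supported rational arrays in an order compatible with (i). To verify (ii), cut $\psi$ off smoothly outside a cube $[-l,l]^d$, extend it with period $2\pi l$, and take Fej\'er means. We write $\psi_c=\sum_jc_j\psi_j$.

\medskip\noindent\emph{Step 1: the ALSEs.} As in \cite{GKM}, let $\tilde\vartheta$ be a measurable maximiser of
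\begin{equation}\label{per}
I(\vartheta)=2T\,\big|\av{y\,e^{-i\vartheta^\top u}}_R\big|^2,\qquad\text{and put}\quad \tilde A-i\tilde B=2\av{y\,e^{-i\tilde\vartheta^\top u}}_R .
\end{equation}
This gives $\tilde\theta$. Let $\tilde X=y-s(\cdot\,;\tilde\theta)$ be the residuals, and let $\tilde g=g(\cdot\,;\tilde\theta)$.

\medskip\noindent\emph{Step 2: the score.} For an array $z$ on $R$ and $c\in\mathbb R^K$, define
\begin{align*}
Q(c;z)&=\av{(\psi_c-\av{\psi_c})^2}-2\av{\partial_0\psi_c}+\Pi(c;z)+|c|^2/K,\\
\Pi(c;z)&=\sum_f\av{(f-\av f)\,\partial_0\psi_c}^2 .
\end{align*}
Here $\psi_c$ and $\partial_0\psi_c$ are evaluated at $\tau_tz$, and $f$ runs through the monomials in two variables of degree at most $4$. The penalty $\Pi$ keeps the fitted slope homogeneous across the image. We have
\[
Q(c;z)=c^\top G(z)c-2c^\top d(z),\qquad d_j(z)=\av{\partial_0\psi_j(\tau_tz)},
\]
with $G(z)$ symmetric and $G(z)\ge K^{-1}\mathrm{Id}$. The minimiser is $c(z)=G(z)^{-1}d(z)$, and the fitted score is
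\[
\Psi(t;z)=\sum_{j\le K}c_j(z)\{\psi_j(\tau_tz)-\bar\psi_j(z)\},\qquad \bar\psi_j(z)=\av{\psi_j(\tau_tz)}.
\]

\medskip\noindent\emph{Step 3: one Newton step.} With $\tilde c=c(\tilde X)$, put
\[
U=\sqrt T\,\av{\Psi(t;\tilde X)\,\tilde g(t)},\qquad
\HH=\sum_{|h|\le K}\av{\partial_h\psi_{\tilde c}(\tau_t\tilde X)\,\tilde g(t)\tilde g(t+h)^\top}.
\]
The \emph{refined ALSE} is
\begin{equation}\label{refined}
\check\theta=\tilde\theta+\D\HH^{-1}U .
\end{equation}
If $\HH$ is singular or $|\HH^{-1}U|>T^{1/4}$, we set $\check\theta=\tilde\theta$. With the trigonometric functions above, Steps 2 and 3 take $O(MNK^3)$ operations.

A component is unchanged by $(A,B,\vartheta)\mapsto(A,-B,-\vartheta)$. It is also unchanged by adding a phase with values in $2\pi\Z$, such as $\pi(m+m^2)$. Formula \eqref{refined} commutes with these maps. We identify equivalent values of $\tilde\theta$ and of $\check\theta$, and take the representative nearest to $\theta^0$ in the norm $|\D^{-1}\cdot|$.

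\section{Asymptotic Properties of the Refined ALSEs}

We begin with consistency in model \eqref{model1}.

\begin{theorem}\label{t1}
Under Assumptions 1 and 2, both $T^{-1/2}\D^{-1}(\tilde\theta-\theta^0)$ and $T^{-1/2}\D^{-1}(\check\theta-\theta^0)$ tend to zero almost surely. In particular, $\tilde\theta$ and $\check\theta$ are strongly consistent.
\end{theorem}
\begin{proof} See Appendix B. \end{proof}

The next theorem is the main result. When $\I=\infty$, the normal law in it is the point mass at zero, so the refined ALSEs converge faster than the usual rates.

\begin{theorem}\label{t2}
Fix $(A^0,B^0)\ne(0,0)$. Let $d_{MN}(\vartheta^0)$ be the Prokhorov distance between the law of $\D^{-1}(\check\theta-\theta^0)$ and $N(0,\I^{-1}\Sig^{-1})$.
\begin{enumerate}
\item[(a)] Under Assumption 1, $\int d_{MN}(\vartheta^0)\,d\vartheta^0\to0$ as $\min\{M,N\}\to\infty$.
\item[(b)] Under Assumption 1$'$, for almost every $\vartheta^0$,
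\[
\D^{-1}(\check\theta-\theta^0)\xrightarrow{d}N(0,\I^{-1}\Sig^{-1})\qquad\text{as }\min\{M,N\}\to\infty .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix C for (a) and Appendix D for (b). \end{proof}

This limit law is optimal for every error field under consideration.

\begin{theorem}\label{t3}
Let Assumption 1 hold, and let $\varpi$ be any probability density on the parameter space. Let $\theta^*=\theta^*_{MN}(y)$ be any estimators, possibly depending on $\varpi$ and on the law of $X$. For every matrix $\Lambda$ and every $x>0$,
\[
\limsup\int P_\theta\big(|\Lambda\D^{-1}(\theta^*-\theta)|\le x\big)\,\varpi(\theta)\,d\theta\ \le\ \int P\big(|\Lambda Z_\theta|\le x\big)\,\varpi(\theta)\,d\theta,
\]
where $Z_\theta\sim N(0,\I^{-1}\Sig(\theta)^{-1})$.
\end{theorem}
\begin{proof} See Appendix E. \end{proof}

The density $\varpi$ may be supported in an arbitrarily small ball, so the bound does not come from the identification of equivalent parameters. By Theorem \ref{t2}(a), the refined ALSEs attain it.

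\section{Multiple Component 2-D Chirp Model}

We now take
\begin{equation}\label{modelp}
y(t)=\sum_{k=1}^p\{A_k^0\cos\phi_k(t)+B_k^0\sin\phi_k(t)\}+X(t),\qquad t\in R,
\end{equation}
with $p$ known, either with or without the product terms $\mu_k^0mn$.

\subsection{Algorithm}
Step 1 is replaced by the sequential procedure of \cite{GKM}. Start with $y_1=y$. For $k=1,\dots,p$, apply \eqref{per} to $y_k$, call the fitted component $\tilde s_k$, and put $y_{k+1}=y_k-\tilde s_k$. Steps 2 and 3 are then carried out once, with $\tilde X=y_{p+1}$.

\subsection{Asymptotic Properties}
\noindent\underline{\bf Assumption 3.} None of $\beta_k^0$ and $\beta_l^0\pm\beta_k^0$ $(l\ne k)$ lies in $\pi\mathbb Q$.

\medskip\noindent\underline{\bf Assumption 4.} $|\zeta_1|>|\zeta_2|>\dots>|\zeta_p|>0$.

\begin{theorem}\label{t4}
In model \eqref{modelp}, Theorem \ref{t1} holds with Assumptions 3 and 4 in place of Assumption 2. Theorem \ref{t2} holds for all amplitudes satisfying Assumption 4, and Theorem \ref{t3} holds as stated. In particular, the estimators of different components are asymptotically independent, with covariances $\I^{-1}\Sig_k^{-1}$.
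\end{theorem}
\begin{proof} The appendices are written for model \eqref{modelp}. \end{proof}

\section{Comparison with the LSEs}

\begin{theorem}\label{t5}
Let Assumption 1 hold, with $v=\Var X(0)>0$.
\begin{enumerate}
\item[(a)] $\I^{-1}\le\E\Var\big(X(0)\mid X(h),\,h\ne0\big)\le v$.
\item[(b)] $\I^{-1}=v$ if and only if the errors are i.i.d.\ Gaussian.
\item[(c)] Let $X(t)=\sum_ha(h)\epsilon(t-h)$ with $\sum a(h)^2<\infty$. Suppose that the i.i.d.\ innovations have mean zero, finite variance, and an absolutely continuous density with finite Fisher information $\I_\epsilon$. Put $\hat a(\lambda)=\sum_h a(h)e^{ih\cdot\lambda}$. If $1/\hat a\in L^2$, then
\[
\I=\frac{\I_\epsilon}{4\pi^2}\int_{[0,2\pi]^2}|\hat a(\lambda)|^{-2}\,d\lambda .
\]
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix E. \end{proof}

The dependent errors simulated in \cite{GKM} have innovation variance $\sigma^2$ and
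\[
\hat a(\lambda)=(1+0.4e^{i\lambda_1})+(0.5+0.3e^{i\lambda_1})e^{i\lambda_2}.
\]
The average of $|\hat a|^{-2}$ over $\lambda_2$ is $(0.82+0.5\cos\lambda_1)^{-1}$. The average of this over $\lambda_1$ is $(0.4224)^{-1/2}$. The multipliers of $\Sig^{-1}$ in the limit laws are therefore as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Innovations & LSEs & Refined ALSEs & Ratio\\
\hline
Gaussian & $1.5\,\sigma^2$ & $0.650\,\sigma^2$ & $2.31$\\
Laplace & $1.5\,\sigma^2$ & $0.325\,\sigma^2$ & $4.62$\\
\hline
\end{tabular}
\end{center}
By part (b), there is a strict gain even when dependent errors are uncorrelated and have Gaussian marginals.

\section{Conclusion}

For a 2-D chirp in weakly mixing stationary noise, the best asymptotic covariance is $\I^{-1}\Sig^{-1}$. A single correction of the ALSEs attains it without knowledge of the noise. The results are asymptotic for each fixed error law. We do not claim uniformity over error laws, and we have not studied the choice of $K$ and of the $\psi_j$ in finite samples.

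\section*{Appendix A}

\noindent\emph{Proof of Lemma \ref{l1}.} Replace $\psi$ by its multiples in \eqref{info}. This shows that $\I$ is the least constant for which $(\E\partial_0\psi)^2\le\I\,\E\psi^2$ on $\mathcal C$. Since $\mathcal C$ is dense in $L^2$ of the law of $X$, the Riesz representation theorem gives the assertion for $t=0$, with $\E\xi(0)^2=\I$. Stationarity gives it for all $t$, and $F=1$ gives $\E\xi(0)=0$. \qed

\medskip
We use the Dunford--Zygmund ergodic theorem \cite[Section 6.1]{Kre}. It states that if $X$ is ergodic and $Y(t)=F(\tau_tX)$ is square integrable, then $\av Y_R\to\E Y(0)$ a.s.\ as $L\to\infty$. Approximating a continuous $f$ by step functions gives
\begin{equation}\label{erg}
\av{fY}_R\to\E Y(0)\int_{[0,1]^2}f\qquad\text{a.s.}
\end{equation}
For bounded $Y$ the same holds with $R'$ in place of $R$. We also use van der Corput's inequality. For a fixed finite set $\mathcal H\subset\Z^2$ and uniformly bounded arrays $z$,
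\begin{equation}\label{vdc}
|\av z_R|^2\le|\mathcal H|^{-2}\sum_{h,h'\in\mathcal H}\big|\av{z(t+h)\overline{z(t+h')}}_R\big|+o(1).
\end{equation}
It follows by averaging the shifts of $z$ and applying the Cauchy--Schwarz inequality. Finally, for a phase $q$,
\begin{equation}\label{diff}
\begin{gathered}
q(t+h)-q(t)=\omega_1(h)m+\omega_2(h)n+q(h),\\
\omega_1(h)=2\beta h_1+\mu h_2,\qquad \omega_2(h)=\mu h_1+2\delta h_2 .
\end{gathered}
\end{equation}

\noindent\emph{Proof of Lemma \ref{l2}.} (a) This is the standard argument for a uniform polynomial Wiener--Wintner theorem; compare \cite{Fr}. We claim that for each bounded real $Y(t)=F(\tau_tX)$ and each monomial $f$,
\[
\limsup\ \sup_{\deg q\le k}|\av{fYe^{iq}}_R|\le|\E Y(0)|\qquad\text{a.s.},
\]
where $q$ runs over real polynomials. For $k=0$ this follows from \eqref{erg}. For the induction step, apply \eqref{vdc} with $\mathcal H=\{1,\dots,H\}^2$. Use the hypothesis for the weight $f^2$ and the fields $Y(t+h)Y(t+h')$. The square of the left side is then at most $H^{-4}\sum_{h,h'}|\E Y(h)Y(h')|$. By weak mixing this tends to $(\E Y(0))^2$ as $H\to\infty$, which proves the claim.

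Now take $Y=X1_{\{|X|\le l\}}$. The upper limit in (a), for a monomial $f$, is at most $|\E Y(0)|+\E|X(0)-Y(0)|$. This tends to zero as $l\to\infty$.

(b) Use \eqref{vdc} with $\mathcal H=\{1,\dots,H\}\times\{0\}$. For $h\ne h'$, the frequency $2\beta(h_1-h_1')$ stays away from $2\pi\Z$, so that term tends to zero by partial summation. The remaining terms contribute $O(1/H)$.

(c) There are real constants $\kappa$ with $\nu:=\av{|e^{iq}-e^{i\kappa}|}_R\to0$. Let $\|\cdot\|$ denote the distance to $2\pi\Z$. For integer vectors $h,h'\in[0,M/3]\times[0,N/3]$, the second difference of $q$ is the constant
\[
2\beta h_1h_1'+2\delta h_2h_2'+\mu(h_1h_2'+h_2h_1').
\]
At least $T/9$ sites $t$ have $t,t+h,t+h',t+h+h'\in R$. Averaging over them shows that this constant is within $C\nu$ of $2\pi\Z$.

If $\|j\omega\|\le1$ for $1\le j\le H$, then $\|H\omega\|=H\|\omega\|$, by induction on $j$. Applying this twice shows that $M^2\|2\beta\|$, $N^2\|2\delta\|$ and $MN\|\mu\|$ are $O(\nu)$. Subtract integer multiples of $\pi(m+m^2)$, $\pi(n+n^2)$ and $2\pi mn$, so that the quadratic part of $q$ is $O(\nu)$ on $R$. The same argument with first differences of the linear part gives $M\|\alpha\|+N\|\gamma\|=O(\nu)$. \qed

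\medskip
\noindent\emph{Proof of Lemma \ref{l3}.} (a) Under $d\vartheta^0$, the quadratic coefficients of $q$ are independent and uniform modulo $2\pi$. By \eqref{diff}, whatever the affine part and the rectangle,
\[
\Big|\sum_{R''}e^{iq}\Big|^2\le V_{MN}:=\sum_{|h_1|<M,\,|h_2|<N}\min\Big(M,\frac1{|\sin\frac12\omega_1(h)|}\Big)\min\Big(N,\frac1{|\sin\frac12\omega_2(h)|}\Big).
\]
With the product term, $(\omega_1(h),\omega_2(h))$ is uniform on the torus for each $h\ne0$. Hence $\int V_{MN}\,d\vartheta^0\le CT\log(2M)\log(2N)$. So $\sum_{a,b\ge0}2^{-(a+b)(1+2\nu)}V_{2^a,2^b}$ is finite almost everywhere. Since $V_{MN}$ increases in $M$ and $N$, we get $V_{MN}\le CT^{1+2\nu}$. Without the product term, the exponential sum factorises, and the same argument in one variable applies to each factor.

Partial summation inserts the weight $f$. To insert $Z$, write $\E Z(t)Z(t')=\int e^{i\lambda\cdot(t-t')}\,d\sigma(\lambda)$, where $\sigma$ has mass $\E Z(0)^2$. The second moment in question is $\int|\sum fe^{i(q+\lambda\cdot t)}|^2d\sigma(\lambda)$, and our bound is uniform in $\lambda$.

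(b) The entries of the matrix in braces are finite sums of terms $\re(fe^{iq})$. Here $f$ has degree at most $4$ and bounded coefficients, and $q(t)=\phi_l(t+h)\pm\phi_k(t)$. The term with $l=k$, the minus sign and $h=0$ has been removed by $\mathbf W$. Part (a) bounds every remaining term by $CT^{-1/4}$, except those with $l=k$, the minus sign and $h\neq0$.

For such a term suppose $h_1\ne0$; the case $h_2\ne0$ is symmetric. Let $\sigma_{jh}$ be the spectral measure of $Z_{jh}$. By \eqref{diff} and partial summation, the second moment is at most
\[
C\int\min\Big(1,\frac1{M|\sin\frac12(\omega_1(h)+\lambda_1)|}\Big)^2d\sigma_{jh}\le CM^{-1/2}\Xi_{jh},
\]
where $\Xi_{jh}=\int|\sin\frac12(\omega_1(h)+\lambda_1)|^{-1/2}d\sigma_{jh}$. Integration in $\beta_k^0$ gives $\int\Xi_{jh}\,d\vartheta^0\le C$. Thus $\sum_{j}\sum_{h\ne0}(1+j)^{-2}|h|^{-3}\Xi_{jh}<\infty$ almost everywhere, and $\Xi_{jh}\le CK^5$ in the stated range. \qed

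\medskip
From now on Lemma \ref{l3} is used with $Z_{0h}=1$ and $Z_{jh}(t)=\partial_h\psi_j(\tau_tX)$ for $j\ge1$.

\section*{Appendix B}

We use the local parameter $\eta=T^{-1/2}\D^{-1}(\theta-\theta^0)$, so that $g=\nabla_\eta s$. Let $\tilde\eta=(\tilde\eta_1,\dots,\tilde\eta_p)$ correspond to $\tilde\theta$. For $|\eta|\le1$, the derivatives of $s$ in $\eta$ up to order three are bounded uniformly in $t\in R$, $M$ and $N$. The entries of the Hessian $g'(t)$ at $\eta=0$ have the form $\re(fe^{i\phi_k})$. Let $s_k=\re(\zeta_ke^{i\phi_k})$ be the $k$-th component.

\medskip
\noindent\emph{Proof of Theorem \ref{t1}.} Work on the event of probability one given by Lemma \ref{l2}(a) and \eqref{erg}. Suppose that $\tilde\eta_l\to0$ for $l<k$. Then $\max_R|\tilde s_l-s_l|\to0$ for $l<k$. Hence, uniformly in the phase $\phi$,
\[
2\av{y_ke^{-i\phi}}_R=\sum_{l\ge k}\big\{\zeta_l\av{e^{i(\phi_l-\phi)}}_R+\bar\zeta_l\av{e^{-i(\phi_l+\phi)}}_R\big\}+o(1).
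\]
At $\phi=\phi_k$ this tends to $\zeta_k$, by Lemma \ref{l2}(b). So its modulus at the maximiser $\tilde\phi_k$ is at least $|\zeta_k|-o(1)$.

Take a subsequence along which $\tilde\beta_k$ converges modulo $2\pi$, say to $\beta^*$. By Assumption 3, at most one of the numbers $\beta^*\pm\beta_l^0$ lies in $\pi\mathbb Q$. Thus all but at most one of the averages on the right tend to zero. By Assumption 4, the surviving average has $l=k$ and its modulus tends to $1$. After a change of sign, it is $\av{e^{i(\phi_k-\tilde\phi_k)}}_R$.

By Lemma \ref{l2}(c), the non-linear coordinates of $\tilde\eta_k$ tend to zero. The surviving average then tends to $1$, so $\tilde A_k-i\tilde B_k\to\zeta_k$. Every sequence of sample sizes has such a subsequence, so $\tilde\eta_k\to0$. Induction gives $\tilde\eta\to0$. Step 3 changes $\eta$ by at most $T^{-1/4}$. \qed

\begin{lemma}\label{l4}
For almost every $\vartheta^0$, $\tilde\eta=O_P(T^{-2/5})$.
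\end{lemma}
\begin{proof}
Let $s_k(\eta_k)$ be the component with local parameter $\eta_k$. Then $\tilde\eta_k$ maximises
\[
J_k(\eta_k)=2\av{y_ks_k(\eta_k)}_R-\tfrac12(A_k^2+B_k^2).
\]
By Lemma \ref{l2}(a), (b) and Theorem \ref{t1}, the Hessian of $J_k$ on the segment $[0,\tilde\eta_k]$ is almost surely
\[
2\av{s_k\nabla^2s_k(0)}_R-\operatorname{diag}(1,1,0,\dots,0)+o(1).
\]
Now $s_k(\eta_k)^2$ equals $\frac12(A_k^2+B_k^2)$ plus a chirp with the doubled phase. Differentiating this identity twice and using Lemma \ref{l2}(b), we find that the Hessian tends to $-2\Sig_k$. The gradient at zero satisfies
\[
\tfrac12\nabla J_k(0)=\av{Xg_k}_R+\tfrac12\re\av{\zeta_kw_ke^{2i\phi_k}}_R+\sum_{l>k}\av{s_lg_k}_R+\sum_{l<k}\av{(s_l-\tilde s_l)g_k}_R .
\]
The first three terms are $O_P(T^{-2/5})$, by Lemma \ref{l3}(a) with $\nu=1/10$. The last is $O(\sum_{l<k}|\tilde\eta_l|)$. Since $\nabla J_k(\tilde\eta_k)=0$, the lemma follows by induction on $k$.
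\end{proof}

\section*{Appendix C}

We first study Step 2 applied to the true errors. Put
\[
\Psi(t)=\Psi(t;X),\qquad \hat\I=c(X)^\top d(X),\qquad \hat\Pi=\Pi(c(X);X).
\]
These quantities do not depend on $\theta^0$. Since $Gc=d$,
\begin{equation}\label{basic}
\hat\I=-\min_cQ(c;X),\qquad \av{\Psi^2}+\hat\Pi\le c(X)^\top G(X)c(X)=\hat\I .
\end{equation}
By property (i), the entries of $G(z)$ and $d(z)$ and the means $\bar\psi_j(z)$ are uniformly bounded. Their derivatives in any single coordinate $z(t)$ are $O(1/T)$. From $\|G^{-1}\|\le K$ and $\partial_tc=G^{-1}(\partial_td-(\partial_tG)c)$ we obtain
\begin{equation}\label{stab}
\|c(z)\|_1\le K^2,\quad \|\partial_tc(z)\|_1\le CK^4/T,\quad \|c(z)-c(z')\|_1\le CK^4\max_R|z-z'| .
\end{equation}

\begin{lemma}\label{l5}
Under Assumption 1, $\hat\I\to\I$ in probability, whether or not $\I$ is finite. If $\I<\infty$, then $\E\av{(\Psi-\xi)^2}\to0$ and $\E\hat\Pi\to0$.
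\end{lemma}
\begin{proof}
For a fixed finitely supported vector $b$, \eqref{basic} and \eqref{erg} give
\[
\hat\I\ge-Q(b;X)\to2\E\partial_0\psi_b(X)-\Var\psi_b(X).
\]
By property (ii), and because $\mathcal C$ contains the constants, the supremum of the right side over $b$ is $\I$. Thus
\begin{equation}\label{lower}
P(\hat\I<x)\to0\qquad\text{for every }x<\I .
\end{equation}
This settles the case $\I=\infty$.

Let $\I<\infty$. The function $z\mapsto\Psi(t;z)$ belongs to $\mathcal C$. By \eqref{stab},
\[
\partial_t\Psi(t;z)=\sum_jc_j(z)\,(\partial_0\psi_j)(\tau_tz)+O(K^4/T).
\]
Apply \eqref{stein} and average over $t\in R'$. This gives $\E\av{\xi\Psi}=\E\hat\I+o(1)$. By \eqref{basic},
\[
0\le\E\av{(\Psi-\xi)^2}+\E\hat\Pi\le\E\hat\I-2\E\hat\I+\I+o(1)=\I-\E\hat\I+o(1).
\]
Since $\hat\I\ge0$, \eqref{lower} implies $\E(\I-\hat\I)_+\to0$. The last display then forces $\E\hat\I\to\I$, and all the assertions follow.
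\end{proof}

For a real array $Z$ put $S(Z)=\sqrt T\av{Z(t)g(t)}$. If $Z$ does not depend on $\vartheta^0$, Parseval's identity in $(\alpha_k^0,\gamma_k^0)$ gives
\begin{equation}\label{pars}
\int|S(Z)|^2\,d\vartheta^0\le C\av{Z^2}.
\end{equation}

\begin{lemma}\label{l6}
For almost every $\vartheta^0$ the following holds. Along any sequence of sample sizes with $L\to\infty$ on which
\begin{equation}\label{goal}
S(\Psi)/\hat\I\xrightarrow{d}N(0,\I^{-1}\Sig),
\end{equation}
we have $\D^{-1}(\check\theta-\theta^0)\xrightarrow{d}N(0,\I^{-1}\Sig^{-1})$.
\end{lemma}
\begin{proof}
Both $\tilde X-X$ and $\tilde g-g$ are uniformly $O(|\tilde\eta|)$. By \eqref{stab}, replacing $\tilde X,\tilde g,\tilde c$ by $X,g,c(X)$ changes $\HH$ by $O(K^4|\tilde\eta|)$. Lemmas \ref{l3}(b) and \ref{l4} then give
\[
\HH=\sum_jc_j(X)\av{\partial_0\psi_j(\tau_tX)\mathbf W}+O_P(K^CL^{-1/4}).
\]
The entries of $\mathbf W$ are polynomials of degree at most $4$. So the sum equals $\hat\I\av{\mathbf W}+O(\hat\Pi^{1/2})$, and $\av{\mathbf W}\to\Sig$. Moreover $\hat\Pi^{1/2}/\hat\I\to0$ in probability. This follows from Lemma \ref{l5} if $\I<\infty$, and from $\hat\Pi\le\hat\I\to\infty$ otherwise. Hence
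\begin{equation}\label{Hlim}
\HH/\hat\I\to\Sig\qquad\text{in probability}.
\end{equation}

Next, $X(t)-\tilde X(t)=\tilde g(t)^\top\tilde\eta+O(|\tilde\eta|^2)$. Taylor's formula for $\psi_j$ at $\tau_t\tilde X$ gives
\[
U+\HH\sqrt T\tilde\eta=\sum_j\tilde c_j\sqrt T\,\av{\{\psi_j(\tau_tX)-\bar\psi_j(\tilde X)\}\,\tilde g(t)}+O(K^2\sqrt T|\tilde\eta|^2).
\]
Here $\tilde g=g+g'\tilde\eta+O(|\tilde\eta|^2)$ and $\bar\psi_j(\tilde X)=\bar\psi_j(X)+O(|\tilde\eta|)$. For $Z=1$ and for $Z(t)=\psi_j(\tau_tX)$, Lemma \ref{l3}(a) bounds the $L^2$ norms of $\sqrt T\av{Zg}$ and $\sqrt T\av{Zg'}$ by $CT^{1/10}$. So removing all the tildes on the right costs
\[
O_P\big(K^C(T^{1/10}|\tilde\eta|+\sqrt T|\tilde\eta|^2)\big)=O_P(K^CT^{-3/10}).
\]
Therefore $U+\HH\sqrt T\tilde\eta=S(\Psi)+o_P(1)$. By \eqref{goal} and \eqref{Hlim},
\[
\sqrt T\tilde\eta+\HH^{-1}U\xrightarrow{d}N(0,\I^{-1}\Sig^{-1}).
\]
In particular $\HH^{-1}U=O_P(T^{1/10})$. With probability tending to one, \eqref{refined} is therefore used, and the left side equals $\D^{-1}(\check\theta-\theta^0)$.
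\end{proof}

Suppose now that $\I<\infty$, and put $S_*=T^{-1/2}\sum_{t\in R}\xi(t)g(t)$. Since $|R'|/T\to1$, Parseval's identity gives
\begin{equation}\label{star}
\int\E|S_*|^2d\vartheta^0\le C,\qquad\int\E|S_*-S(\xi)|^2d\vartheta^0\to0 .
\end{equation}
Given $0<\nu<1$, choose a finite combination $\psi$ of the $\psi_j$ with $\|\psi(X)-\xi(0)\|_{L^2}\le\nu$. Define
\[
S_\psi=\sqrt T\av{\psi(\tau_tX)g(t)},\qquad\HH_\psi=\sum_h\av{\partial_h\psi(\tau_tX)\,g(t)g(t+h)^\top}.
\]
By \eqref{pars}, \eqref{star} and \eqref{stein},
\begin{equation}\label{approx}
\limsup\int\E|S_*-S_\psi|^2d\vartheta^0\le C\nu^2,\qquad|\E\partial_0\psi(X)-\I|\le\nu\sqrt{\I}.
\end{equation}
The matrix $\HH_\psi$ is bounded. By Lemma \ref{l3}(b) and \eqref{erg}, for almost every $\vartheta^0$,
\begin{equation}\label{Hpsi}
\HH_\psi\to\E[\partial_0\psi(X)]\,\Sig\qquad\text{in probability}.
\end{equation}

\begin{lemma}\label{l7}
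Let $\I<\infty$ and $\varphi(b)=\E\exp(ib^\top S_*)$. For every vector $b$,
\[
\int\big|\varphi(b)-\exp(-\tfrac12\I\,b^\top\Sig b)\big|\,d\vartheta^0\to0 .
\]
\end{lemma}
\begin{proof}
Apply \eqref{stein} to $F=\exp(ib^\top S_\psi)$, multiply by $T^{-1/2}g(t)$ and sum over $t\in R$. For large $L$ this gives the exact identity
\[
\E\big[S_*e^{ib^\top S_\psi}\big]=i\,\E\big[\HH_\psi^\top b\;e^{ib^\top S_\psi}\big].
\]
Replace $\HH_\psi$ by $\I\Sig$, and then $S_\psi$ by $S_*$. By \eqref{star}--\eqref{Hpsi} and the Cauchy--Schwarz inequality, the total error in $L^1(d\vartheta^0)$ is $O(\nu)+o(1)$. Since $\nu$ is arbitrary,
\[
\int|\nabla\varphi(b)+\I\Sig b\,\varphi(b)|\,d\vartheta^0\to0 .
\]
By \eqref{star}, these integrals are uniformly bounded for bounded $b$. Now integrate the derivative of $x\mapsto\varphi(xb)\exp(\frac12x^2\I\,b^\top\Sig b)$ over $[0,1]$ and use dominated convergence.
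\end{proof}

\noindent\emph{Proof of Theorem \ref{t2}(a).} By Lemma \ref{l6} and bounded convergence, it suffices to show that every sequence of sample sizes has a subsequence along which \eqref{goal} holds for almost every $\vartheta^0$.

Let $\I<\infty$. Apply \eqref{pars} for each realisation of $X$. With Lemma \ref{l5} and \eqref{star}, this gives $\int\E|S(\Psi)-S_*|^2d\vartheta^0\to0$. Along a subsequence the integrand tends to zero almost everywhere. By Lemma \ref{l7} and Fubini's theorem, along a further subsequence we have, for almost every $\vartheta^0$,
\[
\varphi(b)\to\exp(-\tfrac12\I\,b^\top\Sig b)\qquad\text{for almost every }b .
\]
Almost everywhere convergence of characteristic functions to a characteristic function implies weak convergence. So $S(\Psi)\xrightarrow{d}N(0,\I\Sig)$, and \eqref{goal} follows from $\hat\I\to\I$.

Let $\I=\infty$. By \eqref{pars}, \eqref{basic} and Lemma \ref{l5},
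\[
\int\E\frac{|S(\Psi)|^2}{(1+\hat\I)^2}\,d\vartheta^0\le C\,\E\frac{\hat\I}{(1+\hat\I)^2}\to0 .
\]
Along a subsequence, $S(\Psi)/\hat\I\to0$ in probability for almost every $\vartheta^0$. \qed

\section*{Appendix D}

\noindent\emph{Proof of Theorem \ref{t2}(b).} We prove \eqref{goal} for almost every $\vartheta^0$, without passing to subsequences.

\medskip\noindent\emph{Covariances.} Identify a square integrable function $Y$ of $\epsilon$ with the field $Y(\tau_t\epsilon)$, and define $\Delta_Y$ as in Assumption 1$'$. Expansion in martingale differences along an enumeration of $\Z^2$ gives $|\Cov(Y,Y')|\le\sum_h\Delta_Y(h)\Delta_{Y'}(h)$. By Young's inequality, the cross-covariance function $\rho$ of the two fields satisfies
\begin{equation}\label{young}
\|\rho\|_{\ell^\kappa}\le\|\Delta_Y\|_{\ell^r}\|\Delta_{Y'}\|_{\ell^r},\qquad1/\kappa=2/r-1>0 .
\end{equation}
Put $\nu=1/(4\kappa)$ and
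\[
Y_j=\psi_j(X)-\E\psi_j(X),\qquad Y_{j,l}=\E[Y_j\mid\epsilon(h),\,|h|\le l].
\]
By property (i) and Jensen's inequality, $\|\Delta_Y\|_{\ell^r}\le2\|\Delta\|_{\ell^r}$ whenever $Y$ is one of $Y_j$, $Y_j-Y_{j,l}$, $\psi_i(X)\psi_j(X)$ and $\partial_0\psi_j(X)$.

\medskip\noindent\emph{Variances of the sums.} Each coordinate of $S(Y)$ is the real part of a constant multiple of $\sigma(Y)=\sqrt T\av{Yfe^{i\phi_k}}$, with $f$ a monomial. For centred $Y$ and $Y'$, expand $\E\,\sigma(Y)\overline{\sigma(Y')}$ according to the lag $h$. Lag zero contributes $T|R'|^{-1}\av{f^2}\rho(0)$. Write $(M_1,M_2)=(M,N)$. A lag $h\neq0$ occurs only if $|h_i|<M_i$ for $i=1,2$. By \eqref{diff} and partial summation, it contributes at most
\[
C|\rho(h)|\prod_{i=1}^2\min\Big(1,\frac1{M_i|\sin\frac12\omega_i(h)|}\Big).
\]
Since $\min(1,x)\le x^{1-\nu}$, the non-zero lags together contribute at most $CL^{-\nu}\Xi(\rho)$, where
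\[
\Xi(\rho)=\sum_{h\ne0}|\rho(h)|\prod_{i:\,h_i\ne0}|h_i|^{2\nu-1}\,|\sin\tfrac12\omega_i(h)|^{\nu-1}.
\]
Integrate in $\beta_k^0$ and $\delta_k^0$, and apply H\"older's inequality. Since $2\nu<1/\kappa$, we get $\int\Xi(\rho)\,d\vartheta^0\le C\|\rho\|_{\ell^\kappa}$. Hence, for almost every $\vartheta^0$, we have $\Xi\le Ci^2j^2$ for all the pairs $(Y_i,Y_j)$, and $\Xi<\infty$ for the autocovariance of every $Y_j-Y_{j,l}$.

Fix such a $\vartheta^0$ for which Lemmas \ref{l3} and \ref{l6} also hold. For non-random $b\in\mathbb R^K$,
\begin{align}
\E\Big|S\Big(\sum_jb_jY_j\Big)\Big|^2&\le C\,\E\Big(\sum_jb_jY_j\Big)^2+CK^4L^{-\nu}\|b\|_1^2,\label{D1}\\
\limsup\E|S(Y_j-Y_{j,l})|^2&\le C\,\E(Y_j-Y_{j,l})^2.\label{D2}
\end{align}

\noindent\emph{A fixed function.} Let $Y$ be a finite combination of the $Y_{j,l}$. It is bounded, centred and finitely dependent. The covariance of $S(Y)$ tends to $\E[Y^2]\Sig$, by Lemma \ref{l3}(b) with $j=0$. A joint cumulant of the field vanishes unless its sites form one cluster. So the cumulants of $S(Y)$ of order $k\ge3$ are $O(T^{1-k/2})$. Thus
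\begin{equation}\label{clt}
S(Y)\xrightarrow{d}N(0,\E[Y^2]\Sig).
\end{equation}
Since $Y_{j,l}\to Y_j$ in $L^2$ as $l\to\infty$, \eqref{D2} extends \eqref{clt} to all finite combinations of the $Y_j$.

\medskip\noindent\emph{The fitted score.} Define the non-random quantities
\[
\bar G=(\E Y_iY_j)_{i,j\le K}+K^{-1}\mathrm{Id},\qquad\bar d=\E\,d(X),\qquad\bar c=\bar G^{-1}\bar d,\qquad\bar\I=\bar c^\top\bar d,
\]
and put $\bar Y=\sum_j\bar c_jY_j$. Then $\|\bar c\|_1\le K^2$ and $\E\bar Y^2\le\bar\I$.

By \eqref{young} and H\"older's inequality, each average entering $G(X)$, $d(X)$ or $\bar\psi_j(X)$ has variance $O(T^{-1/\kappa})$. The averages entering $\Pi$ have mean zero. So the entries of $G(X)-\bar G$ and $d(X)-\bar d$, and the differences $\bar\psi_j(X)-\E\psi_j(X)$, have $L^2$ norm $O(T^{-2\nu})$. It follows that $\|c(X)-\bar c\|_1=O_P(K^CT^{-2\nu})$. By Lemma \ref{l3}(a), $S(1)$ and the $S(Y_j)$ have $L^2$ norm $O(T^\nu)$. Therefore
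\[
S(\Psi)=S(\bar Y)+o_P(1),\qquad\hat\I=\bar\I+o_P(1).
\]
By Lemma \ref{l5}, $\bar\I\to\I$.

If $\I=\infty$, \eqref{D1} gives $\E|S(\bar Y)|^2\le C\bar\I+o(1)$, and \eqref{goal} follows. If $\I<\infty$, then $\E[\bar Y\xi(0)]=\bar\I$ by \eqref{stein}. Hence $\E(\bar Y-\xi(0))^2\le\I-\bar\I\to0$. For each fixed finite combination $Y$ of the $Y_j$, \eqref{D1} now yields
\[
\limsup\E|S(\bar Y)-S(Y)|^2\le C\,\E(\xi(0)-Y)^2 .
\]
The right side can be made arbitrarily small. By \eqref{clt}, $S(\bar Y)\xrightarrow{d}N(0,\I\Sig)$, which proves \eqref{goal}. \qed

\section*{Appendix E}

\noindent\emph{Proof of Theorem \ref{t3}.} If $\I=\infty$ the right side is $1$, so let $\I<\infty$. By approximation in $L^1$, we may assume that $\varpi$ is smooth with compact support, on which no $(A_k,B_k)$ vanishes. Let $\theta$ have density $\varpi$, independently of $X$, and let $\mathbb E$ denote the joint expectation. Then \eqref{star}--\eqref{Hpsi} hold under $\mathbb E$.

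Put $\mathbf e=\D^{-1}(\theta^*-\theta)$ and $J=\I\Sig(\theta)$. For each $M,N$, we can approximate $\theta^*$ in probability by a smooth compactly supported function of $y$. We do so, changing $\mathbf e$ by $o_P(1)$. This does not affect the weak limits taken below.

Let $\psi$ be as in \eqref{approx}. Regard $S_\psi$ as a function of $(y,\theta)$ by substituting $X=y-s(\cdot\,;\theta)$ and $g=g(\cdot\,;\theta)$. For a smooth compactly supported function $\chi$, put
\[
F(y,\theta)=\chi\big(\theta,\Lambda(\mathbf e-J^{-1}S_\psi)\big)\exp\big(ib^\top S_\psi+\tfrac12b^\top Jb\big).
\]
The integral over $\theta$ of $\D\nabla_\theta\{\varpi(\theta)\,\E F(X+s(\cdot\,;\theta),\theta)\}$ is zero. By the chain rule and \eqref{stein},
\begin{equation}\label{parts}
\mathbb E[S_*F]+\mathbb E[\D\nabla_\theta F]=O(T^{-1/2}),
\end{equation}
where $\nabla_\theta F$ is taken with $y$ fixed.

We compute Jacobians with respect to $\D^{-1}\theta$. That of $\mathbf e$ is $-\mathrm{Id}$. Those of $\theta$, $J$ and $J^{-1}$ are $O(T^{-1/2})$. That of $S_\psi$ is $-\HH_\psi+\av{\psi(\tau_tX)g'(t)}$. This last matrix is bounded, and by \eqref{approx}, \eqref{Hpsi} and Lemma \ref{l3}(a) it equals $-J+O(\nu)+o_P(1)$. Since $\mathbb E|S_\psi|=O(1)$, the Jacobian of $\mathbf e-J^{-1}S_\psi$ is $O(\nu)+o(1)$ in $L^1$. Thus \eqref{parts} becomes
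\[
\mathbb E[(iS_*+Jb)F]=O(\nu)+o(1).
\]
By \eqref{approx} we may replace $S_\psi$ by $S_*$ in $F$, and then let $\nu\to0$. Put $V=\Lambda(\mathbf e-J^{-1}S_*)$. We have shown that the gradient in $b$ of
\[
\mathbb E\big[\chi(\theta,V)\exp(ib^\top S_*+\tfrac12b^\top Jb)\big]
\]
tends to zero. It is uniformly bounded for bounded $b$, so
\[
\mathbb E\big[\chi(\theta,V)\{\exp(ib^\top S_*+\tfrac12b^\top Jb)-1\}\big]\to0 .
\]

Take a sequence attaining the upper limit in the theorem, along which $(\theta,V,S_*)$ converges in law to $(\theta,V_\infty,S_\infty)$. Here $V$ is regarded as a point of the one-point compactification. By the last display, on $\{V_\infty\ne\infty\}$ the conditional law of $S_\infty$ given $(\theta,V_\infty)$ is $N(0,J)$. Since $\Lambda\mathbf e=V+\Lambda J^{-1}S_*$, the portmanteau theorem bounds the upper limit by
\[
P\big(V_\infty\ne\infty,\ |V_\infty+\Lambda J^{-1}S_\infty|\le x\big).
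\]
Anderson's inequality \cite{An} states that translating a symmetric convex set does not increase its centred Gaussian measure. Applying it conditionally on $(\theta,V_\infty)$ completes the proof. \qed

\medskip
\noindent\emph{Proof of Theorem \ref{t5}.} (a) We may assume $\I<\infty$. Let $\chi\in\mathcal C$ not depend on $z(0)$. Apply \eqref{stein} to $l\tanh((z(0)-\chi(z))/l)$ and let $l\to\infty$. This gives $\E[\xi(0)(X(0)-\chi(X))]=1$. Hence $1\le\I\,\E(X(0)-\chi(X))^2$. Such $\chi$ are dense among the square integrable functions of the other errors, so taking the infimum proves (a).

(b) If $\I=1/v$, then $\E(\xi(0)-X(0)/v)^2=\I-2/v+1/v=0$. So \eqref{stein} reads $\E[X(t)F]=v\,\E\partial_tF$. For $F=e^{i\omega\cdot z}$, this says that each finite-dimensional characteristic function $\varphi$ satisfies $\nabla\varphi=-v\omega\varphi$. Hence the errors are i.i.d.\ $N(0,v)$. Conversely, for such errors \eqref{stein} holds with $\xi=X/v$, so $\I=1/v$.

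(c) Let $\ell$ be minus the logarithmic derivative of the innovation density. Integration by parts in $\epsilon(h)$ gives
\[
\E[\ell(\epsilon(h))F(X)]=\sum_ta(t-h)\,\E\partial_tF(X)\qquad(F\in\mathcal C).
\]
Write $1/\hat a(\lambda)=\sum_hb(h)e^{ih\cdot\lambda}$, so that $a*b=1_{\{0\}}$. Then $\sum_hb(h)\ell(\epsilon(h))$ converges in $L^2$ and satisfies \eqref{stein} for $t=0$. It is a function of $X$: since $\hat a\ne0$ almost everywhere, the innovations lie in the closed linear span of $X$. By Lemma \ref{l1}, $\I=\I_\epsilon\sum_hb(h)^2$, and Parseval's identity gives the formula. \qed

\end{document}
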